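\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.5in,right=1.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\an}[1]{\langle#1\rangle}
\newcommand{\trans}{^\top}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of Friedland's criterion for scaling\\ a nonnegative tensor to prescribed slice sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friedland characterized by linear inequalities the nonnegative tensors without zero slices that can be diagonally scaled to given positive, compatible slice sums, and showed that the scaled tensor is unique. We prove his theorem from one summation identity, one compactness argument and one first derivative. No convexity, Lagrange multipliers or duality are used.
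\end{abstract}

\section{Introduction}

Write $\an{m}=\{1,\ldots,m\}$. Fix an integer $d\ge2$ and positive integers $m_1,\ldots,m_d$. A \emph{tensor} is a real array $\cA=[a_i]$ indexed by $i=(i_1,\ldots,i_d)\in\an{m_1}\times\cdots\times\an{m_d}$. The entries with $i_k=j$ form its $(k,j)$ \emph{slice}. Given vectors $\s_k=(s_{k,1},\ldots,s_{k,m_k})\trans$, we say that $\cA$ has \emph{slice sums} $\s_1,\ldots,\s_d$ if
\begin{equation}\label{slice}
\sum_{i:\,i_k=j}a_i=s_{k,j},\qquad k\in\an{d},\ j\in\an{m_k}.
\end{equation}
This is possible only if the $\s_k$ are \emph{compatible}, that is, if for some number $\sigma$
\begin{equation}\label{comp}
s_{k,1}+\cdots+s_{k,m_k}=\sigma,\qquad k\in\an{d}.
\end{equation}

Let $n=m_1+\cdots+m_d$. For $\x=(\x_1,\ldots,\x_d)\in\R^n$, where $\x_k\in\R^{m_k}$, put
\[
\x(i):=x_{1,i_1}+\cdots+x_{d,i_d}.
\]
A \emph{scaling} of a nonnegative tensor $\cB=[b_i]$ is a tensor $[b_ie^{\x(i)}]$ with $\x\in\R^n$. Such a tensor is also said to be positive diagonally equivalent to $\cB$. The \emph{support} of $\cB$ is $E:=\{i:b_i>0\}$, and every scaling of $\cB$ has the same support.

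The problem is to decide whether $\cB$ has a scaling with prescribed slice sums. The matrix case goes back to Menon \cite{Men} and Brualdi \cite{Bru}, and the tensor case to Bapat and Raghavan \cite{BR} and Franklin and Lorenz \cite{FL}. See \cite{Idel} for a survey. Our purpose is to simplify the proof of the following theorem of Friedland \cite[Theorem 1.1]{Fri}.

\begin{theo}\label{main}
Let $\cB$ be a nonnegative tensor with support $E$ and no zero slice, and let $\s_1,\ldots,\s_d$ be positive vectors satisfying \eqref{comp}. Then $\cB$ has a scaling with slice sums $\s_1,\ldots,\s_d$ if and only if every solution $\x\in\R^n$ of the system
\begin{align}
\x(i)&\le0\quad\text{for all }i\in E,\label{ineq}\\
\s_k\trans\x_k&=0\quad\text{for all }k\in\an{d}\label{eq}
\end{align}
satisfies the following conditions, which are equivalent for such $\x$:
\begin{enumerate}
\item $\x(i)=0$ for all $i\in E$.
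\item $\sum_{i\in E}\x(i)=0$.
\end{enumerate}
Moreover, at most one scaling of $\cB$ has these slice sums.
\end{theo}

As in \cite{Fri}, one recovers the criterion of \cite{Men,BR,FL}.

\begin{corol}\label{pattern}
Let $\cB$ be a nonnegative tensor with no zero slice, and let $\s_1,\ldots,\s_d$ be positive vectors. Then $\cB$ has a scaling with slice sums $\s_1,\ldots,\s_d$ if and only if some nonnegative tensor with the same support as $\cB$ has these slice sums.
\end{corol}

Friedland derives necessity, uniqueness and sufficiency from an analysis of a strictly convex function and its Hessian. In \S2 the first two follow at once from a summation identity. For sufficiency we minimize a sum of exponentials, as he does. We show that the minimum exists by looking at the exponents rather than at $\x$, and we center $\x$ so that the vanishing of the gradient is the system \eqref{slice} itself. Each of these devices has been used before, and the contribution of this note is the short proof obtained by combining them. In \S3 we give their sources and compare the proof with earlier ones.

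\section{Proof of the main theorem}

If a tensor $\cA$ vanishes outside $E$ and satisfies \eqref{slice}, then for every $\x\in\R^n$
\begin{equation}\label{id}
\sum_{i\in E}a_i\,\x(i)=\sum_{k=1}^d\sum_{j=1}^{m_k}x_{k,j}\sum_{i:\,i_k=j}a_i=\sum_{k=1}^d\s_k\trans\x_k.
\end{equation}

\begin{lemma}\label{min}
Let $\W$ be a subspace of $\R^E$ in which every nonzero vector has a positive coordinate. Then $g(\w):=\sum_{i\in E}b_ie^{w_i}$ attains a minimum on $\W$.
\end{lemma}

\begin{proof}
On the nonempty closed set $K:=\{\w\in\W:g(\w)\le g(\0)\}$ we have $w_i\le\log(g(\0)/b_i)$ for all $i\in E$. If $K$ contained a sequence with $\|\w\|\to\infty$, a subsequence of $\w/\|\w\|$ would therefore converge to a unit vector of $\W$ with no positive coordinate. So $K$ is compact, and a minimum point of $g$ on $K$ is a minimum point on $\W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Under \eqref{ineq}, conditions 1 and 2 are equivalent, since a sum of nonpositive terms vanishes exactly when each term does.

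\smallskip
\emph{Necessity.} Let $\cA$ be any nonnegative tensor with support $E$ that satisfies \eqref{slice}, and let $\x$ satisfy \eqref{ineq} and \eqref{eq}. The terms $a_i\,\x(i)$, $i\in E$, are nonpositive, and by \eqref{id} their sum is $0$. Hence $\x(i)=0$ on $E$.

\smallskip
\emph{Uniqueness.} Let $\cA$ and $\cA'$ be scalings of $\cB$ that satisfy \eqref{slice}. Then $a'_i=a_ie^{\x(i)}$ for some $\x$. Subtracting \eqref{id} for $\cA$ from \eqref{id} for $\cA'$ gives
\[
\sum_{i\in E}a_i\bigl(e^{\x(i)}-1\bigr)\x(i)=0.
\]
Since $(e^t-1)t>0$ for $t\ne0$, we get $\x(i)=0$ on $E$, that is, $\cA'=\cA$.

\smallskip
\emph{Sufficiency.} Define a linear map $\x\mapsto\bar\x$ on $\R^n$ by
\[
\bar\x_k:=\x_k-\frac{\s_k\trans\x_k}{\sigma}\,\1,\qquad k\in\an{d},
\]
where $\1$ is the vector of ones. By \eqref{comp}, every $\bar\x$ satisfies \eqref{eq}. So by hypothesis, if $\bar\x(i)\le0$ on $E$, then $\bar\x(i)=0$ on $E$. Thus Lemma \ref{min} applies to $\W:=\{(\bar\x(i))_{i\in E}:\x\in\R^n\}$, and
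\[
f(\x):=\sum_{i\in E}b_ie^{\bar\x(i)}
\]
attains its minimum over $\R^n$ at some point $\y$. As $\partial\bar\x(i)/\partial x_{k,j}=\delta_{i_k,j}-s_{k,j}/\sigma$,
\[
0=\frac{\partial f}{\partial x_{k,j}}(\y)=\sum_{i:\,i_k=j}b_ie^{\bar\y(i)}-\frac{s_{k,j}}{\sigma}\,f(\y),\qquad k\in\an{d},\ j\in\an{m_k}.
\]
With $c:=\sigma/f(\y)>0$, this says that $[c\,b_ie^{\bar\y(i)}]$ satisfies \eqref{slice}. This tensor is a scaling of $\cB$: add $\log c$ to each coordinate of $\bar\y_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pattern}]
A scaling of $\cB$ has support $E$, which gives one direction. Conversely, suppose that a nonnegative tensor with support $E$ satisfies \eqref{slice}. Then \eqref{comp} holds, and the necessity argument above verifies the criterion of Theorem \ref{main}.
\end{proof}

\section{Remarks}

The absence of zero slices and the positivity of the $\s_k$ entered the proof only through $E\ne\emptyset$ and $\sigma>0$. Hence Theorem \ref{main} holds for every nonzero nonnegative $\cB$ and all real vectors $\s_k$ that satisfy \eqref{comp} with $\sigma>0$.

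The ideas in \S2 have the following sources. Scaling by minimization is classical \cite{MO,RS}. On the subspace \eqref{eq}, our $f$ is the function used in \cite{Fri}, where compactness of a unit sphere also gives the minimum. The centered form of $f$ is the exponential of the shifted objective of geometric programming \cite[(1.4)]{BLNW}. Lemma \ref{min} is a weighted version of a step in the exercise on Stiemke's theorem in Borwein and Lewis \cite[\S2.2]{BL}, which is the closest precedent for our sufficiency argument. Friedland also passes to the exponents in \cite[Lemma 3.2]{Fri20}, in order to bound the Hessian. The necessity argument is the easy half of Stiemke's theorem \cite{Sti}. The uniqueness argument is familiar from mass action kinetics \cite{HJ,Fei}. (The attributions to \cite{BL,HJ,Fei} are from memory. No step of the proof depends on them.)

We know three earlier routes to Theorem \ref{main}. The first is Friedland's own. It identifies scalings with constrained critical points by means of $d$ Lagrange multipliers, which are then shown to be equal \cite[Lemma 2.1]{Fri}. It splits off the directions in which the function is constant, and shows that the Hessian is positive definite on their orthogonal complement \cite[Lemma 2.2]{Fri}. It then proves the equivalence of four conditions \cite[Theorem 2.3]{Fri}, the longest step being a growth estimate from the least eigenvalue of the Hessian. The later treatment \cite[\S3.1]{Fri20} retains the multipliers and the orthogonal complement. In \S2, centering removes the multipliers and working in $\W$ removes the splitting. The identity \eqref{id} replaces strict convexity and the growth estimate, because we never have to pass from a scaling back to a minimum.

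The second route uses Stiemke's theorem to turn the criterion into the existence of a nonnegative tensor with support $E$ and the given slice sums. It then needs an independent proof of Corollary \ref{pattern}, such as those in \cite{BR,FL}. It thus rests on two existence theorems. In \S2 there is a single existence step, the minimization that would prove Stiemke's theorem alone. Carried out with the weights $b_i$, it produces a tensor that is already a scaling of $\cB$.

The third route uses the fact that an unconstrained geometric program attains its infimum exactly when the shift lies in the relative interior of the Newton polytope \cite[\S1.1 and \S2.1]{BLNW}. For integer exponents this is the torus case of the Hilbert--Mumford and Kempf--Ness theorems \cite[Theorems 3.4 and 3.5]{AKRS}. One has to prove this fact, and then translate the relative interior condition into \eqref{ineq} and \eqref{eq} by a separation theorem. Lemma \ref{min} takes the inequalities as they stand, so neither the polytope nor the separation theorem is needed.

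\end{document}
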